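\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_F}
\DeclareMathOperator{\sign}{sign}

\title{Simplicity Bias in ReLU Networks of Every Depth:\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morwani, Batra, Jain and Netrapalli proved an extreme form of simplicity bias for infinitely
wide networks with one hidden layer. If the features are independent given the label and one of
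them separates the classes linearly with margin $\gamma\ge1$, the max-margin network ignores all
the nonlinear features. They left deeper networks open.

We extend their characterization to every depth and find the exact range in which it holds.
(i) For any number of hidden layers and any widths of at least two, every max-margin ReLU network
depends only on the linear feature when $\gamma>1/\sqrt{11}$. Independence is not needed, and we
compute the margin and the decision boundary exactly.
(ii) The constant $1/\sqrt{11}$ is optimal at every depth.
(iii) A network within a factor $1-\epsilon$ of the best margin puts an $O(\epsilon)$ fraction of
its squared first-layer norm on the other features, with an optimal constant that is independent
of depth, width and dimension.
(iv) The bias passes to minimizers of the logistic loss under vanishing weight decay, with biases
allowed in all layers, and to gradient flow from a nonempty open set of initializations.
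\end{abstract}

\section{Introduction}

When several features each predict the label, a neural network often uses the simplest one and
discards the rest. This \emph{simplicity bias} (SB) is a proposed explanation for the fragility of
networks under distribution shift and adversarial perturbation \cite{shah,geirhos}. Morwani et
al.\ \cite{morwani} made it precise through \emph{low dimensional simplicity bias} (LD-SB). We use
the exact form of their definition.

\begin{definition}[LD-SB, after \cite{morwani}]\label{def:ldsb}
A model $f:\R^d\to\R$ has LD-SB on a dataset if, for an orthogonal projection $P$ of rank much
smaller than $d$ and $P_\perp=I-P$, we have $f(Px+P_\perp x')=f(x)$ for all data points $x,x'$,
although the label can be predicted from $P_\perp x$.
\end{definition}

Their main theorem \cite[Theorems 4.1 and A.1]{morwani} concerns the \emph{independent features
model} (IFM), in which one coordinate is linearly separable with margin $\gamma$ and the others are
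not. For $\gamma\ge1$, they show that the infinitely wide max-margin network with one hidden layer
is unique and reads only the linear coordinate. They then pass to gradient flow through a
conditional theorem of Chizat and Bach \cite{chizat}.

This leaves two questions. The first, raised in \cite{morwani}, is what happens in deeper networks.
Their proof is a convex duality argument, and margin maximization has no comparable convex form once
there are two hidden layers. Depth might also remove the bias, by making nonlinear features cheaper
to compute. The second question is how weak the linear feature can be before the network uses the others.

\medskip\noindent\textbf{Contributions.} We answer both questions for max-margin networks.
\begin{center}
\begin{tabular}{lll}
\hline
 & Morwani et al.\ \cite{morwani} & This paper\\ \hline
Hidden layers & one & any number\\
Width & infinite & any widths $\ge2$ (or infinite, for one layer)\\
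Linear margin & $\gamma\ge1$ & $\gamma>1/\sqrt{11}$, optimal at every depth\\
Features & independent given the label & a condition on the support only\\
Networks covered & exact maximizers & exact and approximate maximizers\\ \hline
\end{tabular}
\end{center}
More generally, we let the nonlinear features have any scale $R$ and find the critical scale
$R_*(\gamma)$ at which the bias ends. It depends neither on the depth nor on the number of
features. The main new tool is an inequality for a single ReLU layer (Lemma~\ref{lem:layer}). It
lets us replace a deep ReLU network acting on three points by a deep \emph{linear} network acting on
two, without increasing the norm of any layer.

\medskip\noindent\textbf{Why max-margin networks?} They are the objects characterized in
\cite{morwani}, and at every depth they are the limits of regularized loss minimizers as the weight
decay vanishes. Unregularized gradient flow is in general only known to approach stationary points
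of the margin problem \cite{lyuli,vardi}. Our statement about it is therefore local.

\medskip\noindent\textbf{Paper organization.} Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:prelim} fixes notation. The results are in Section~\ref{sec:results}, followed by a
discussion in Section~\ref{sec:disc}. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textbf{Simplicity bias.} The closest work is \cite{morwani}, from which we take the data model and
the idea of testing a network on a few extreme points of the support. Shah et al.\ \cite{shah}
introduced the underlying slab datasets and analyzed a shallow network on one of them. Other analyses
treat symmetric data \cite{lyu21}, orthogonally separable data \cite{phuong,min}, and alignment from
small initialization \cite{tsoy,boursier}. All of these theorems concern one hidden layer. Our data
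need not be orthogonally separable, since two positive examples can have a negative inner product.

\medskip\noindent\textbf{Minimum-norm deep networks.} Timor et al.\ \cite{timor} bound the average
stable rank of the layers of very deep max-margin networks, and Jacot \cite{jacot} relates the norm at
large depth to a notion of rank. These results do not identify the input features that are used.
Ergen and Pilanci \cite{ergen} describe optimal deep networks for special inputs, such as rank-one
data. S\'uken\'ik et al.\ \cite{sukenik} solve the binary deep unconstrained features model, in which
the inputs are free variables. They compute the cost of a ReLU layer acting on two nonnegative
vectors and show that an optimal layer acts linearly on them. We reuse that observation in our
equality analysis. Lemma~\ref{lem:layer} treats three vectors, where the nonlinearity can help.
Layer-by-layer Frobenius bounds appear in \cite{golowich}, and Lemma~\ref{lem:linear} adapts the
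known Schatten quasi-norm cost of deep linear networks \cite{dai}.

\medskip\noindent\textbf{Implicit bias of training.} Gradient flow on homogeneous networks approaches
KKT points of the margin problem \cite{lyuli,ji}, which need not be maximizers \cite{vardi}. Weak
regularization does select global maximizers \cite{rosset,wei}, and in non-homogeneous models the part
of highest degree dominates \cite{nacson}. Section~\ref{sec:training} combines these known mechanisms
with our characterization.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notions}

\textbf{Networks.} Let $d\ge2$ and write inputs as $x=(x_1,z)\in\R\times\R^{d-1}$. We write $|\cdot|$
for the Euclidean norm and $\phi(t)=t_+=\max(t,0)$. A network with $k\ge1$ hidden layers has
parameters $\theta=(W_1,\dots,W_k,a)$ and computes
\[
h_0(x)=(x_1,z,1),\qquad h_l(x)=\phi(W_lh_{l-1}(x)),\qquad f(x)=\ip{a}{h_k(x)}.
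\]
The first layer has biases, as in \cite{morwani}. Biases in later layers are treated in
Corollary~\ref{cor:wd}. We denote by $V$ the block of $W_1$ that multiplies $z$.

\medskip\noindent\textbf{Margin.} For a distribution $\D$ on $\R^d\times\{\pm1\}$, the margin $\mu(f)$ is
the infimum of $yf(x)$ over the support of $\D$. A network is \emph{normalized} if
$\fro{W_1}=\dots=\fro{W_k}=|a|=1$. A \emph{max-margin network} maximizes $\mu$ among normalized
networks of the given depth and widths. When the maximum is positive, homogeneity and the AM--GM
inequality show that these are, up to scale, the minimizers of $|\theta|^2$ subject to $\mu(f)\ge1$.

\subsection{Infinite width case}

An infinitely wide network with one hidden layer is a probability measure $\nu$ on the unit sphere of
pairs $(u,a)\in\R^{d+1}\times\R$. It computes $f_\nu(x)=\int a\,\phi(\ip{u}{(x,1)})\,d\nu$. The
problem solved in \cite{morwani} is to maximize $\mu(f_\nu)$ over $\nu$.

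\section{Characterization of SB in networks of every depth}\label{sec:results}

\subsection{Dataset}

Let $S_+$ and $S_-$ be the supports of the two classes.

\begin{definition}
Let $\gamma>0$ and $R\ge0$. We call $\D$ a \emph{$(\gamma,R)$-dataset} if
\begin{itemize}[nosep]
\item $x_1\ge\gamma$ on $S_+$ and $x_1\le-\gamma$ on $S_-$;
\item $(-\gamma,0)\in S_-$;
\item there is a random vector $Z\in\R^{d-1}$ with $\E ZZ^\top\preceq R^2I$ such that, almost surely,
both $(\gamma,Z)$ and $(\gamma,-Z)$ lie in $S_+$.
\end{itemize}
\end{definition}

In the IFM datasets of \cite{morwani} the coordinates are independent given $y$. The support of $yx_1$
in each class has minimum $\gamma$. For $i\ge2$, the support of $x_i$ contains $0$ in the negative class
and $\pm1$ in the positive class. Taking $Z$ uniform on $\{\pm1\}^{d-1}$ shows that \emph{each such
dataset is a $(\gamma,1)$-dataset}. A useful example is the \emph{cube dataset}
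$S_+=\{\gamma\}\times\{\pm R\}^{d-1}$, $S_-=\{(-\gamma,0)\}$.

\subsection{Main result}

Put $r=\sqrt{1+\gamma^2}$ and define
\[
A=\begin{cases}2\gamma/r,&\gamma\le1,\\ r,&\gamma\ge1,\end{cases}\qquad
M_k=\begin{cases}(1+\gamma^{-2/k})^{-k/2},&\gamma\le1,\\ 2^{-(k+1)/2}\,r,&\gamma\ge1,\end{cases}
\qquad R_*=\sqrt3\,A .
\]
For $R=1$, the condition $R<R_*$ is equivalent to $\gamma>1/\sqrt{11}$.

\begin{theorem}\label{thm:main}
Let $\D$ be a $(\gamma,R)$-dataset with $R<R_*$. Fix any $k\ge1$ and any widths of at least two.
\begin{enumerate}[label=(\alph*)]
\item The maximum margin is $M_k$.
\item Every normalized network with $\mu(f)\ge0$ satisfies
\[
\fro{V}^2\le\frac{1-\mu(f)^2/M_k^2}{1-R^2/R_*^2}.
\]
In particular, every max-margin network has $V=0$. Hence $f(Px+P_\perp x')=f(x)$ for all
$x,x'\in\R^d$, where $P$ projects onto the first coordinate.
\item Every max-margin network satisfies $\sign f(x)=\sign x_1$ on all of $\R^d$. If $\gamma\ge1$, then
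\[
f(x)=\frac{M_k}{1+\gamma^2}\bigl(\phi(1+\gamma x_1)-\phi(1-\gamma x_1)\bigr)\quad\text{for all }x.
\]
If $\gamma<1$, then $f(x)=M_kx_1/\gamma$ whenever $|x_1|\le\gamma$.
\end{enumerate}
\end{theorem}

When $z$ determines the label, as assumed in \cite{morwani}, this is LD-SB of rank one. In their setting
($R=1$, $\gamma\ge1$), part (b) shows that a margin of $(1-\epsilon)M_k$ forces
$\fro V^2\le 2.4\,\epsilon$. Part (c) shows that depth adds no robustness. On the cube dataset the
classes are more than $R\sqrt{d-1}$ apart, yet every data point is at distance $\gamma$ from the
decision boundary.

To see where $R_*$ comes from, consider a unit-norm neuron that is silent at $(-\gamma,0)$. Using only
$x_1$, it can output $A$ at both points $(\gamma,\pm R)$. Using the second coordinate too, it can output
$\sqrt{A^2+R^2}$ at one of them, and for $R\ge A$ it is then silent at the other. The average outputs
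agree when $R=\sqrt3A$. The proof, in Appendix~\ref{app:main}, shows that no use of later layers
improves on this trade-off.

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Let $\gamma>0$ and $R>R_*$. There are $\epsilon\in(0,R)$ and $\delta>0$, depending only on $\gamma$ and
$R$, with the following property. Let the coordinates be independent given $y$, with $yx_1$ uniform on
$[\gamma,\gamma+\epsilon]$. For $i\ge2$, let $x_i$ be uniform on $[-\epsilon,\epsilon]$ if $y=-1$ and
uniform on $\{t:R\le|t|\le R+\epsilon\}$ if $y=1$. Then for all $d\ge2$, all $k\ge1$ and all widths of at
least three, every max-margin network satisfies
\[
f(\gamma,0)\le M_k<(1+\delta)M_k\le f(\gamma,z)\qquad\text{for all }(\gamma,z)\in S_+ .
\]
\end{theorem}

The point $(\gamma,0)$ equals $Px+P_\perp x'$ for $x=(\gamma,z)$ and $x'=(-\gamma,0)$, so the identity in
Theorem~\ref{thm:main}(b) fails on the data. For $R=1$, this dataset meets every data assumption of
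\cite{morwani} other than $\gamma\ge1$, including bounded density and support. Thus $1/\sqrt{11}$ cannot
be lowered at any depth. The proof, in Appendix~\ref{app:sharp}, also gives a max-margin network with
$V\ne0$ at $R=R_*$, and a case of equality with $V\neq0$ in Theorem~\ref{thm:main}(b) for every $0<R<R_*$.

\subsection{Consequences for training}\label{sec:training}

In this subsection $\D$ is a $(\gamma,R)$-dataset with bounded support and $R<R_*$, and all widths are at
least two. The proofs are in Appendix~\ref{app:training}. Define unit vectors in
$\R\times\R^{d-1}\times\R$ by
\[
u_\pm=(\pm1,0,\gamma)/r\quad\text{if }\gamma\le1,\qquad\qquad
u_\pm=(\pm\gamma,0,1)/r\quad\text{if }\gamma\ge1 .
\]

\begin{corollary}[Infinite width]\label{cor:inf}
The unique maximizer of $\mu(f_\nu)$ is $\nu^*=\frac12\delta_{\theta_+}+\frac12\delta_{\theta_-}$, where
$\theta_\pm=(u_\pm,\pm1)/\sqrt2$.
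\end{corollary}

For IFM data with $\gamma\ge1$, this is the characterization in \cite{morwani}. Their passage to gradient
flow uses only this characterization and the hypotheses of \cite[Theorem 5]{chizat}, so it carries over
unchanged to $\gamma>1/\sqrt{11}$. We do not verify those hypotheses and would not rely on them. One of
them asks for a $C^1$ limit of the neuron potential, whereas loss weights that concentrate on the
hyperplanes $x_1=\pm\gamma$ create a kink. The next two results hold at every depth and assume no convergence.

\begin{corollary}[Weight decay]\label{cor:wd}
Allow biases in every layer, including the output, and count them in $\theta$. Let $\theta_\lambda$ be a
global minimizer of $\E\log(1+e^{-yf_\theta(x)})+\lambda|\theta|^2$, and let
$t_\lambda=|\theta_\lambda|/\sqrt{k+1}$. As $\lambda\to0$, every limit point of $\theta_\lambda/t_\lambda$
is a max-margin network with the additional biases equal to zero. Along the same subsequence,
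$f_{\theta_\lambda}/t_\lambda^{k+1}$ converges locally uniformly to the function of that network. In
particular, on any compact subset of $\{x_1\ne0\}$ we have $\sign f_{\theta_\lambda}(x)=\sign x_1$ for
all small $\lambda$.
\end{corollary}

\begin{corollary}[Gradient flow]\label{cor:gf}
Let $\D$ have finite support $\{(x^{(i)},y^{(i)})\}$, and let
$L(\theta)=\sum_i\exp(-y^{(i)}f_\theta(x^{(i)}))$. There is an open set $U$, containing all sufficiently
large multiples of every max-margin network, with the following property. If a trajectory of
$\dot\theta\in-\partial L(\theta)$ ever enters $U$, then every limit point of
$\sqrt{k+1}\,\theta(t)/|\theta(t)|$ is a max-margin network. Here $\partial$ is the Clarke subdifferential.
\end{corollary}

\section{Discussion}\label{sec:disc}

On these datasets, depth changes the value of the maximum margin but leaves unchanged the point at which
the nonlinear features start to be used. Below that point, every max-margin network of every depth is the
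same linear classifier.

Two questions remain. Corollary~\ref{cor:gf} gives positive probability under Gaussian initialization,
but no quantitative bound, and we do not prove that deep gradient flow typically reaches a max-margin
network. Also, Theorem~\ref{thm:sharp} concerns the output of the network, as does the main theorem of
\cite{morwani}. The predicted \emph{label} of a mixed point may keep following $x_1$ for some $R>R_*$,
and we have not determined where that stops.

\begin{thebibliography}{99}\small
\bibitem{boursier} E.~Boursier and N.~Flammarion. Simplicity bias and optimization threshold in two-layer ReLU networks. arXiv:2410.02348.
\bibitem{chizat} L.~Chizat and F.~Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
\bibitem{dai} Z.~Dai, M.~Karzand and N.~Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS, 2021.
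\bibitem{davis} D.~Davis, D.~Drusvyatskiy, S.~Kakade and J.~D.~Lee. Stochastic subgradient method converges on tame functions. Found.\ Comput.\ Math., 2020.
\bibitem{ergen} T.~Ergen and M.~Pilanci. Revealing the structure of deep neural networks via convex duality. ICML, 2021.
\bibitem{geirhos} R.~Geirhos et al. Shortcut learning in deep neural networks. Nature Machine Intelligence, 2020.
\bibitem{golowich} N.~Golowich, A.~Rakhlin and O.~Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
\bibitem{jacot} A.~Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR, 2023.
\bibitem{ji} Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
\bibitem{lyuli} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
\bibitem{lyu21} K.~Lyu, Z.~Li, R.~Wang and S.~Arora. Gradient descent on two-layer nets: margin maximization and simplicity bias. NeurIPS, 2021.
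\bibitem{min} H.~Min, Z.~Zhu and R.~Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. arXiv:2510.21078.
\bibitem{morwani} D.~Morwani, J.~Batra, P.~Jain and P.~Netrapalli. Simplicity bias in 1-hidden layer neural networks. NeurIPS, 2023. arXiv:2302.00457.
\bibitem{nacson} M.~S.~Nacson, S.~Gunasekar, J.~D.~Lee, N.~Srebro and D.~Soudry. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. ICML, 2019.
\bibitem{phuong} M.~Phuong and C.~Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR, 2021.
\bibitem{rosset} S.~Rosset, J.~Zhu and T.~Hastie. Margin maximizing loss functions. NeurIPS, 2003.
\bibitem{shah} H.~Shah, K.~Tamuly, A.~Raghunathan, P.~Jain and P.~Netrapalli. The pitfalls of simplicity bias in neural networks. NeurIPS, 2020.
\bibitem{sukenik} P.~S\'uken\'ik, M.~Mondelli and C.~Lampert. Deep neural collapse is provably optimal for the deep unconstrained features model. NeurIPS, 2023.
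\bibitem{timor} N.~Timor, G.~Vardi and O.~Shamir. Implicit regularization towards rank minimization in ReLU networks. ALT, 2023.
\bibitem{tsoy} N.~Tsoy and N.~Konstantinov. Simplicity bias of two-layer networks beyond linearly separable data. arXiv:2405.17299.
\bibitem{vardi} G.~Vardi, O.~Shamir and N.~Srebro. On margin maximization in linear and ReLU networks. NeurIPS, 2022.
\bibitem{wei} C.~Wei, J.~D.~Lee, Q.~Liu and T.~Ma. Regularization matters: generalization and optimization of neural nets v.s.\ their induced kernel. NeurIPS, 2019.
\end{thebibliography}

\appendix

\section{Proof of the main theorem}\label{app:main}

Throughout, $p=(\gamma,0,1)$ and $n=(-\gamma,0,1)$. For every $\gamma$ we have $\ip{u_+}{p}=A$ and
$\ip{u_+}{n}\le0$. If $\gamma\ge1$ then $p=Au_+$. If $\gamma\le1$ then
\begin{equation}\label{eq:decomp}
p=\rho_0n+Au_+,\qquad u_+\perp n,\qquad \rho_0=\frac{1-\gamma^2}{1+\gamma^2}\in[0,1).
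\end{equation}
We deduce parts (a) and (b) from the following bound, then prove the bound, and then analyze its equality
case to obtain part (c). Three auxiliary lemmas are proved independently in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:three}
Let $d=2$, $0\le R\le R_*$ and $\mu>0$. If a network of any widths satisfies $f(\gamma,\pm R)\ge\mu$ and
$f(-\gamma,0)\le-\mu$, then $\mu\le M_k\,|a|\prod_{l=1}^k\fro{W_l}$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}\label{app:ab}

\textbf{Upper bound.} Here we only need $R\le R_*$. Put $\kappa=1-R^2/R_*^2$ and take any network. Since
$\E|VZ|^2\le R^2\fro V^2$, there is a $z$ with $(\gamma,\pm z)\in S_+$ and $|Vz|\le R\fro V$. Replace the
block $V$ by the single column $Vz/R_*$. The new network has two inputs. Its values at $(\gamma,\pm R_*)$ and
$(-\gamma,0)$ are $f(\gamma,\pm z)$ and $f(-\gamma,0)$, and its first layer has squared norm at most
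$\fro{W_1}^2-\kappa\fro V^2$. Proposition~\ref{prop:three}, applied at scale $R_*$, gives
\begin{equation}\label{eq:master}
\mu(f)\le M_k\,|a|\,\bigl(\fro{W_1}^2-\kappa\fro V^2\bigr)^{1/2}\prod_{l=2}^k\fro{W_l}.
\end{equation}
(This is trivial if $\mu(f)\le0$.) For normalized networks we obtain $\mu(f)\le M_k$ and the inequality in (b).

\medskip\noindent\textbf{A network with margin $M_k$.} If $\gamma\le1$, put
$\alpha=(1+\gamma^{-2/k})^{-1/2}$ and $\beta=\gamma^{-1/k}\alpha$, and let $W_1$ have the two rows
$(\pm\beta,0,\alpha)/\sqrt2$. If $\gamma\ge1$, put $\alpha=\beta=1/\sqrt2$ and let $W_1$ have the two rows
$u_\pm/\sqrt2$. In both cases $\alpha^2+\beta^2=1$ and $\beta\ge\alpha$. Set
\begin{equation}\label{eq:construction}
W_l=\frac12\begin{pmatrix}\alpha+\beta&\alpha-\beta\\ \alpha-\beta&\alpha+\beta\end{pmatrix}
\quad(2\le l\le k),\qquad a=\frac{(1,-1)}{\sqrt2},
\end{equation}
and pad with zeros to reach larger widths. This network is normalized.

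If $\gamma\le1$, then at $x_1=\pm\gamma$ we have
$h_l=(\alpha^l\pm\gamma\beta^l,\ \alpha^l\mp\gamma\beta^l)/\sqrt2$. No entry is clipped, because
$\gamma(\beta/\alpha)^l=\gamma^{1-l/k}\le1$. The output is $\pm\gamma\beta^k=\pm M_k$. If $\gamma\ge1$, then
$h_k$ equals $2^{-k/2}(r,0)$ at $x_1=\gamma$ and $2^{-k/2}(0,r)$ at $x_1=-\gamma$, and the output is again
$\pm M_k$.

The off-diagonal entries in \eqref{eq:construction} are nonpositive. By induction on $l$, the first
coordinate of $h_l$ is nondecreasing in $x_1$ and the second is nonincreasing. Thus $f$ is a nondecreasing
function of $x_1$, and $\mu(f)=M_k$. \qed

\subsection{Proof of Proposition~\ref{prop:three}}

Call a triple of vectors $(q_1,q_2,q_0)$ \emph{admissible} if $q_0\ne0$ and $\ip{q_i}{q_0}\ge0$ for $i=1,2$.
Write $q_i=\tau_iq_0+2b_i$ with $b_i\perp q_0$, so that $\tau_i\ge0$. The \emph{state} of the triple is
$(N,\rho,B)$, where
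\[
N=|q_0|,\qquad \rho=\frac{\tau_1+\tau_2}2,\qquad B=\max\{|b_1|,\,|b_2|,\,|b_1+b_2|\}.
\]
Thus $B$ is the largest average output on $q_1,q_2$ of a unit-norm neuron orthogonal to $q_0$.

By homogeneity we may assume that the network is normalized. Let $p_1^l,p_2^l,n^l$ be the values of $h_l$ at
$(\gamma,R)$, $(\gamma,-R)$, $(-\gamma,0)$. Every $n^l$ is nonzero, since $f(-\gamma,0)\ne0$. So
$(p_1^l,p_2^l,n^l)$ is admissible for $l\ge1$, and also for $l=0$ if $\gamma\le1$. Denote its state by
$(N_l,\rho_l,B_l)$.

At the last hidden layer, $\ip a{n^k}\le-\mu$ and $\rho_k\ip a{n^k}+\ip a{b_1+b_2}\ge\mu$. Hence
$\ip a{b_1+b_2}\ge(1+\rho_k)\mu$. As $b_1+b_2\perp n^k$, we get $B_k>0$ and
\begin{equation}\label{eq:last}
\frac{\mu^2}{N_k^2}+\frac{(1+\rho_k)^2\mu^2}{B_k^2}\le1 .
\end{equation}
Suppose the triple at layer $l-1$ is admissible. By Lemma~\ref{lem:layer}, $B_{l-1}=0$ would force $B_l=0$.
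So all the $B_l$ are positive, and the lemma gives
\begin{equation}\label{eq:step}
\frac{N_l^2}{N_{l-1}^2}+\frac{(\rho_{l-1}-\rho_l)_+^2N_l^2+B_l^2}{B_{l-1}^2}\le1 .
\end{equation}

\noindent\textbf{Case 1: $\gamma<1$.} By \eqref{eq:decomp}, the input triple has
$b_{1,2}=(Au_+\pm Re_2)/2$. Its state is $(r,\rho_0,A)$, because $\frac12\sqrt{A^2+R^2}\le A$ when
$R\le R_*$. Let $\bar\rho_l=\min(\rho_0,\dots,\rho_l)\ge0$, and define
\[
H_l=\begin{pmatrix}N_l&\bar\rho_lN_l\\0&B_l\end{pmatrix},\qquad
T_l=H_lH_{l-1}^{-1}=\begin{pmatrix}N_l/N_{l-1}&(\bar\rho_l-\bar\rho_{l-1})N_l/B_{l-1}\\0&B_l/B_{l-1}\end{pmatrix}.
\]
Since $0\le\bar\rho_{l-1}-\bar\rho_l\le(\rho_{l-1}-\rho_l)_+$, inequality \eqref{eq:step} gives
$\fro{T_l}\le1$. By \eqref{eq:last}, the vector $\hat a=(-\mu/N_k,\ (1+\bar\rho_k)\mu/B_k)$ has norm at most
one. It satisfies $\hat a^\top H_k=(-\mu,\mu)$.

Put $T=T_k\cdots T_1$, so that $TH_0=H_k$. Let $c=\frac12H_0(1,1)^\top$ and $s=\frac12H_0(-1,1)^\top$. The
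columns of $H_0$ have length $r$ and inner product $1-\gamma^2$, so $|c|=1$, $|s|=\gamma$ and $c\perp s$. We
have $\ip{\hat a}{Tc}=0$ and $\ip{\hat a}{Ts}=\mu$. The columns of $H_k$ have inner product
$\bar\rho_kN_k^2\ge0$, so $|Tc|\ge|Ts|$. Lemma~\ref{lem:linear} now gives $\mu\le M_k$.

\medskip\noindent\textbf{Case 2: $\gamma\ge1$.} Let $w$ be a row of $W_1$, and let $\bar p$ be half the sum of
those $p_i^0$ with $\ip w{p_i^0}>0$. The average output of this neuron on $p_1^0,p_2^0$ is
$\phi(\ip w{\bar p})$. We have $\ip{\bar p}n\le0$, and $|\bar p|\le r$ because $R^2\le3r^2$. Applying
Lemma~\ref{lem:obtuse} and summing over the rows gives $|(p_1^1+p_2^1)/2|^2+N_1^2\le r^2$. The vectors $p_i^1$
are entrywise nonnegative, so $B_1\le|(p_1^1+p_2^1)/2|$. Hence $B_1^2+N_1^2\le r^2$. Applying AM--GM to this
inequality, to \eqref{eq:step} and to \eqref{eq:last} gives
\begin{equation}\label{eq:chain}
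N_1B_1\le\tfrac12r^2,\qquad N_lB_l\le\tfrac12N_{l-1}B_{l-1}\quad(2\le l\le k),\qquad \mu^2\le\tfrac12N_kB_k .
\end{equation}
Therefore $\mu^2\le2^{-(k+1)}r^2=M_k^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}

Take a max-margin network. By (a) and (b) it has $V=0$ and attains equality in Proposition~\ref{prop:three}
with $R=0$. Let $p^l,n^l$ be the images of $p,n$ at layer $l$. Now $B_l$ is the distance from $p^l$ to the
line through $n^l$.

\medskip\noindent\textbf{Case 1: $\gamma\ge1$.} Equality throughout \eqref{eq:chain} forces
$N_l^2=B_l^2=2^{-l}r^2$ for $l\ge1$. Put $N_0=r$ and $\psi_\pm(x)=\phi(1\pm\gamma x_1)/r^2$. We show by
induction on $l\ge1$ that
\[
p^l\perp n^l,\qquad |p^l|=N_l,\qquad h_l(x)=\psi_+(x)p^l+\psi_-(x)n^l .
\]
The vectors $p^{l-1},n^{l-1}$ have length $N_{l-1}$ and nonpositive inner product. This holds directly for
$l=1$ and by the induction hypothesis otherwise. Summing Lemma~\ref{lem:obtuse} over the rows of $W_l$ gives
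$|p^l|^2+N_l^2\le N_{l-1}^2=B_l^2+N_l^2$. Since $B_l\le|p^l|$, we conclude that $p^l\perp n^l$, that
$|p^l|=N_l$, and that each row attains equality in the lemma.

Orthogonal nonnegative vectors have disjoint supports. So for each $j$ one of $p_j^l,n_j^l$ is zero, and
equality in Cauchy--Schwarz shows that row $j$ equals $(p^l_j\,p^{l-1}+n^l_j\,n^{l-1})/N_{l-1}^2$. Its output
at $x$ is $p_j^l\psi_+(x)+n_j^l\psi_-(x)$. For $l=1$ this is the definition of $\psi_\pm$, and for $l\ge2$ it
follows from the induction hypothesis. This completes the induction.

Finally, $\ip a{p^k}^2+\ip a{n^k}^2\le N_k^2=2M_k^2$. Together with the margin constraints this gives
$\ip a{p^k}=M_k=-\ip a{n^k}$. Thus $f=M_k(\psi_+-\psi_-)$, which has the sign of $x_1$.

\medskip\noindent\textbf{Case 2: $\gamma<1$.} By Proposition~\ref{prop:three}, no layer can be replaced by one
of smaller norm while keeping $f(\gamma,0)\ge M_k$ and $f(-\gamma,0)\le-M_k$. For $0\le l\le k$, the vectors
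$p^l,n^l$ have nonnegative inner product, and they are independent because $N_l,B_l>0$. As in \cite{sukenik},
consider the least squared norm of a vector $w$ with $\ip w{p^l}=\eta$ and $\ip w{n^l}=\zeta$. It equals
\[
\frac{|n^l|^2\eta^2-2\ip{p^l}{n^l}\eta\zeta+|p^l|^2\zeta^2}{|p^l|^2|n^l|^2-\ip{p^l}{n^l}^2},
\]
and is attained only in the span of $p^l,n^l$. If $\eta<0$ or $\zeta<0$, replacing $(\eta,\zeta)$ by
$(\eta_+,\zeta_+)$ strictly lowers this quantity and leaves both outputs of the neuron unchanged. Therefore the
rows of $W_l$ lie in the span of $p^{l-1},n^{l-1}$, and
\[
W_lp^{l-1}=p^l,\qquad W_ln^{l-1}=n^l .
\]
On $\{\eta>0>\zeta\}$ the same quantity is strictly increasing in $\eta$ and in $|\zeta|$, so
$\ip a{p^k}=M_k=-\ip a{n^k}$. No neuron is clipped at $p$ or $n$, and hence none is clipped on the segment
between them. This proves $f(x)=M_kx_1/\gamma$ for $|x_1|\le\gamma$.

It remains to find the sign elsewhere. Let $c_l=(p^l+n^l)/2$ and $s_l=(p^l-n^l)/2$. The equality case of
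Lemma~\ref{lem:linear}, with $T_l=W_l$, gives
\[
M_k=\ip a{s_k}\le|s_k|\le\gamma\prod_l\|W_l\|_{\rm op}=M_k .
\]
So $a=s_k/|s_k|$, and $s_{l-1}$ is an eigenvector of $W_l^\top W_l$. Since $c_0\perp s_0$, it follows that
$c_l\perp s_l$ for all $l$. Consequently
\[
W_lh_{l-1}(x)=Cc_l+Ss_l,\qquad C=\frac{\ip{c_{l-1}}{h_{l-1}(x)}}{|c_{l-1}|^2},\qquad
S=\frac{\ip{s_{l-1}}{h_{l-1}(x)}}{|s_{l-1}|^2}.
\]
Here $C\ge0$, and $C>0$ whenever $S\neq0$. Indeed $C=1$ for $l=1$, while for $l\ge2$ the vectors $h_{l-1}(x)$
and $c_{l-1}\pm s_{l-1}$ are entrywise nonnegative. The function $t\mapsto\ip{s_l}{\phi(Cc_l+ts_l)}$ is
nondecreasing and equals $t|s_l|^2$ for $|t|\le C$. Hence $\ip{s_l}{h_l(x)}$ has the sign of $S$. By induction,
$f(x)$ has the sign of $\ip{s_0}{h_0(x)}=\gamma x_1$. \qed

\subsection{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[One ReLU layer]\label{lem:layer}
Let $(q_1,q_2,q_0)$ be admissible with state $(N,\rho,B)$. Let $q_i'=\phi(Wq_i)$ and suppose $q_0'\ne0$. Then
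$(q_1',q_2',q_0')$ is admissible, and its state satisfies
\[
B^2\frac{N'^2}{N^2}+(\rho-\rho')_+^2N'^2+B'^2\le B^2\fro W^2 .
\]
\end{lemma}

\begin{proof}
The new triple is entrywise nonnegative, hence admissible. Write row $j$ of $W$ as $t_jq_0/N+v_j$ with
$v_j\perp q_0$. Then $q'_{0j}=N\phi(t_j)$, so $N'^2/N^2\le\sum_jt_j^2$. With $\Delta=(\rho-\rho')_+$, it
suffices to prove
\begin{equation}\label{eq:goal}
E:=\Delta^2N'^2+B'^2\le B^2\sum_j|v_j|^2 .
\end{equation}
For $i=1,2$ put $\xi_i=(q_i'-\tau_iq_0')/2$. Decomposing along $q_0'$ gives
\begin{equation}\label{eq:xi}
\xi_i=\tfrac12(\tau_i'-\tau_i)q_0'+b_i',\qquad \xi_1+\xi_2=(\rho'-\rho)q_0'+b_1'+b_2' .
\end{equation}
Since $\tau_i\ge0$, the coordinates of $\xi_i$ are
\[
\xi_{ij}=\phi\bigl(\tfrac12\tau_it_jN+\ip{v_j}{b_i}\bigr)-\phi\bigl(\tfrac12\tau_it_jN\bigr).
\]
This formula has two consequences.
\begin{enumerate}[label=(\roman*),nosep]
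\item $\xi_{ij}=\omega_{ij}\ip{v_j}{b_i}$ for some $\omega_{ij}\in[0,1]$.
\item If $q'_{0j}>0$, then $\xi_{ij}\ge\ip{v_j}{b_i}$, with equality when $\ip{v_j}{b_i}\ge0$.
\end{enumerate}

\medskip\noindent\textbf{Case 1: $B'=|b_1'+b_2'|$.} By \eqref{eq:xi} and (i),
\[
E\le|\xi_1+\xi_2|^2=\sum_j\ip{v_j}{\omega_{1j}b_1+\omega_{2j}b_2}^2 .
\]
Each vector $\omega_{1j}b_1+\omega_{2j}b_2$ lies in the convex hull of $0,b_1,b_2,b_1+b_2$, so it has norm at
most $B$. This gives \eqref{eq:goal}.

\medskip\noindent\textbf{Case 2: $B'=|b_1'|$} (the case $B'=|b_2'|$ is symmetric). Put $g=-\Delta q_0'$ and
$m=b_1'$. Then $g\perp m$, all $g_j\le0$, and $|g|^2+|m|^2=E$. By \eqref{eq:xi},
\[
E=\ip g{\xi_1+\xi_2}+\ip m{\xi_1}=\sum_jE_j,\qquad E_j:=(g_j+m_j)\xi_{1j}+g_j\xi_{2j}.
\]
Let $\Lambda=\ip{b_1}{b_1+b_2}$, so that $|\Lambda|\le B^2$, and define
\[
Q_j=B^2(g_j^2+m_j^2)+2\Lambda g_jm_j\ \ge\ |g_j(b_1+b_2)+m_jb_1|^2 .
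\]
Because $g\perp m$, we have $\sum_jQ_j=B^2E$. We claim that $E_j\le|v_j|\sqrt{Q_j}$ for every $j$.
\begin{itemize}
\item If $g_j=0$, then (i) gives $E_j\le|m_j||v_j|B=|v_j|\sqrt{Q_j}$.
\item Suppose $g_j<0$, and either $g_j+m_j\le0$ or $\ip{v_j}{b_1}\ge0$. Then $q'_{0j}>0$, and (ii) gives
$E_j\le\ip{v_j}{(g_j+m_j)b_1+g_jb_2}\le|v_j|\sqrt{Q_j}$.
\item Otherwise $g_j<0$, $m_j>|g_j|$ and $\ip{v_j}{b_1}<0$. By (i), $\xi_{1j}\le0$ and
$E_j\le|g_j||v_j||b_2|$. Moreover $|b_2|^2=|b_1+b_2|^2+|b_1|^2-2\Lambda\le2(B^2-\Lambda)$. Therefore
\[
Q_j=B^2(m_j-|g_j|)^2+2(B^2-\Lambda)|g_j|m_j\ge g_j^2|b_2|^2 .
\]
\end{itemize}
This proves the claim. Cauchy--Schwarz now gives $E\le(\sum_j|v_j|^2)^{1/2}B\sqrt E$, which is \eqref{eq:goal}.
\end{proof}

\begin{lemma}[Linear networks]\label{lem:linear}
Let $0<\gamma\le1$, and let $c\perp s$ with $|c|=1$ and $|s|=\gamma$. Let $T=T_k\cdots T_1$ with
$\fro{T_l}\le1$, and let $|a|\le1$. Suppose that $\ip a{Tc}=0$, $\ip a{Ts}=\mu>0$ and $|Tc|\ge|Ts|$. Then
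$\mu\le M_k$. If $\mu=M_k$, then $\gamma\prod_l\|T_l\|_{\rm op}=M_k$.
\end{lemma}

\begin{proof}
For $i=1,2$ let $\Pi_i=\prod_l\sigma_i(T_l)$, where $\sigma_i$ is the $i$th largest singular value. We have
$\mu\le|Ts|\le\gamma\Pi_1$. The distance from $Ts$ to the line through $Tc$ is at least $\mu$, and $|Tc|\ge\mu$.
So the parallelogram spanned by $Tc$ and $Ts$ has area at least $\mu^2$. Each $T_l$ multiplies areas by at most
$\sigma_1(T_l)\sigma_2(T_l)$, so $\mu^2\le\gamma\Pi_1\Pi_2$.

Put $X=\Pi_1^{2/k}$, $Y=\Pi_2^{2/k}$, $X_0=(\mu/\gamma)^{2/k}$ and $Y_0=\mu^{2/k}$. We have shown that
$X\ge X_0\ge Y_0$ and $XY\ge X_0Y_0$. By AM--GM,
\[
1\ge\frac1k\sum_l\bigl(\sigma_1(T_l)^2+\sigma_2(T_l)^2\bigr)\ge X+Y\ge X+\frac{X_0Y_0}X
=X_0+Y_0+\frac{(X-X_0)(X-Y_0)}X .
\]
Hence $X_0+Y_0\le1$, which is $\mu\le M_k$. Equality forces $X=X_0$.
\end{proof}

\begin{lemma}\label{lem:obtuse}
If $|q|,|q'|\le N$ and $\ip q{q'}\le0$, then $\phi(\ip wq)^2+\phi(\ip w{q'})^2\le N^2|w|^2$ for every $w$.
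\end{lemma}

\begin{proof}
With $\eta=\phi(\ip wq)$ and $\zeta=\phi(\ip w{q'})$, we have
$\eta^2+\zeta^2=\ip w{\eta q+\zeta q'}\le|w|N\sqrt{\eta^2+\zeta^2}$.
\end{proof}

\section{Proof of sharpness}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Start from the width-two network of Appendix~\ref{app:ab}. If $k=1$, read $a^\top$ for $W_2$ below.

\medskip\noindent\textbf{Isolating a neuron.} We first arrange that the first row of $W_1$ is
$\sqrt\omega\,u_+$ with $\omega\ge1/4$. If $\gamma\ge1$, this already holds with $\omega=1/2$. If $\gamma<1$,
choose an orthogonal matrix $O$ with $On^1=(0,N_1)$ and $Op^1=(B_1,\rho_1N_1)$. Both vectors are nonnegative. So
replacing $W_1,W_2$ by $OW_1,W_2O^\top$ preserves the outputs at $p$ and $n$, as well as all singular values. By
\eqref{eq:decomp}, the first row is now $(B_1/A)u_+$. Since $N_1B_1=2\alpha\beta\gamma$ and
$N_1^2=\alpha^2+\gamma^2\beta^2\le2\alpha^2$,
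\[
\omega=\frac{B_1^2}{A^2}=\frac{\alpha^2\beta^2r^2}{N_1^2}\ge\frac{\beta^2}2\ge\frac14 .
\]

\noindent\textbf{Splitting it.} Let $G^2=A^2+R^2$, which exceeds $4A^2$. Replace this neuron by two neurons with
incoming weights
\[
\frac{\sqrt{2\omega}\,A}{G^2}\,(Au_+\pm Re_2),
\]
and give each the old outgoing weights divided by $\sqrt2$. This leaves $W_2W_2^\top$ unchanged. At
$(x_1,x_2)=(\gamma,\pm R)$, one new neuron outputs $\sqrt{2\omega}A$ and the other is silent, since $R>A$. At
$(-\gamma,0)$ both are silent. So the next layer receives the same input as before at these three points, and
the new network $f_0$ has $yf_0=M_k$ there. Its first layer has squared norm
\begin{equation}\label{eq:saving}
1-\omega\Bigl(1-\frac{4A^2}{G^2}\Bigr)\le\frac34+\frac{A^2}{G^2}=:\chi^2<1 .
\end{equation}

\noindent\textbf{Passing to the dataset.} The function $f_0$ depends only on $(x_1,x_2)$. Its Lipschitz constant
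is at most $\beta^{k-1}\le\sqrt2M_k/\min(\gamma,1)$. In these two coordinates, every data point lies within
$\sqrt2\epsilon$ of one of the three points with the same label. After normalization, the margin is therefore at
least
\[
\chi^{-1}\Bigl(1-\frac{2\epsilon}{\min(\gamma,1)}\Bigr)M_k\ge(1+\delta)M_k,
\]
for small enough $\epsilon,\delta>0$ depending only on $\gamma$ and $R$.

Max-margin networks exist by compactness, and each has margin at least $(1+\delta)M_k$. In particular
$f(-\gamma,0)<-M_k$. If also $f(\gamma,0)>M_k$, then setting $V=0$ would contradict Proposition~\ref{prop:three}
with $R=0$.
\end{proof}

\noindent\textbf{The boundary and the constant in (b).} At $R=R_*$ the left side of \eqref{eq:saving} equals one.
So $f_0$ is normalized, has $v:=\fro V^2>0$, and has margin $M_k$ on the cube dataset. This is optimal by
\eqref{eq:master}.

For $0<R<R_*$, take this same network, multiply $V$ by $R_*/R$, and normalize. Put $D=1+v(R_*^2/R^2-1)$. On the
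cube dataset of scale $R$, the result has $\mu^2=M_k^2/D$ and $\fro V^2=vR_*^2/(R^2D)$. These values give
equality in Theorem~\ref{thm:main}(b).

\section{Proofs of the consequences for training}\label{app:training}

\begin{proof}[Proof of Corollary~\ref{cor:inf}]
Note that $M_1=A/2$, and write $u_z$ for the block of $u$ that multiplies $z$. A finitely supported
$\nu=\sum_j\nu_j\delta_{(u_j,a_j)}$ is a network with rows $\sqrt{\nu_j}u_j$ and output weights
$\sqrt{\nu_j}a_j$. By \eqref{eq:master} and AM--GM,
\[
\mu(f_\nu)\le\frac A4\Bigl(1-\kappa\int|u_z|^2\,d\nu\Bigr).
\]
The data are bounded, so both sides are weakly continuous in $\nu$ and the bound holds for every $\nu$. The
function $f_{\nu^*}$ is nondecreasing in $x_1$ and equals $\pm A/4$ at $x_1=\pm\gamma$. So $\nu^*$ is a maximizer,
and every maximizer $\nu$ has $u_z=0$ almost everywhere. For such $\nu$,
\[
\frac A2\le f_\nu(\gamma,0)-f_\nu(-\gamma,0)=\int a\,g(u)\,d\nu,\qquad g(u)=\phi(\ip up)-\phi(\ip un).
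\]
We have $g(u)\le A\phi(\ip u{u_+})$. For $\gamma\ge1$ this follows from $p=Au_+$, and for $\gamma\le1$ from
\eqref{eq:decomp} and the subadditivity of $\phi$. Symmetrically, $g(u)\ge-A\phi(\ip u{u_-})$. Thus
$a\,g(u)\le A/2$ on the sphere, with equality only at $\theta_\pm$. Hence
$\nu=\pi\delta_{\theta_+}+(1-\pi)\delta_{\theta_-}$ for some $\pi\in[0,1]$. Its margin is
$\min(\pi,1-\pi)A/2$, which forces $\pi=1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wd}]
We follow the comparison argument of \cite{rosset,wei}. Let $\ell(t)=\log(1+e^{-t})$, and let $\theta^*$ be a
max-margin network. The unregularized risk of $t\theta^*$ is at most $\ell(t^{k+1}M_k)$. Comparing with
$t\theta^*$ for large fixed $t$ shows that the risk of $\theta_\lambda$ tends to zero, so $t_\lambda\to\infty$.
Comparing with $t_\lambda\theta^*$, which has the same norm as $\theta_\lambda$, gives
\begin{equation}\label{eq:risk}
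\E\,\ell(yf_{\theta_\lambda}(x))\le\ell(t_\lambda^{k+1}M_k).
\end{equation}
Suppose $\theta_\lambda/t_\lambda\to\bar\theta$ along a subsequence. The function
$f_{\theta_\lambda}/t_\lambda^{k+1}$ is computed by the parameters $\theta_\lambda/t_\lambda$ with the bias of
layer $l$ multiplied by $t_\lambda^{1-l}$, for $1\le l\le k+1$. It therefore converges locally uniformly to the
function $\bar f$ computed by $\bar\theta$ with the additional biases deleted.

Suppose $\mu(\bar f)<M_k$, and choose $m$ with $\max(0,\mu(\bar f))<m<M_k$. On a fixed set of probability
$\pi>0$ we eventually have $yf_{\theta_\lambda}\le mt_\lambda^{k+1}$. Then \eqref{eq:risk} gives
$\pi\,\ell(mt_\lambda^{k+1})\le\ell(M_kt_\lambda^{k+1})$, which is false for large $t_\lambda$. Hence
$\mu(\bar f)\ge M_k$.

By \eqref{eq:master}, the product of the $k+1$ layer norms of $\bar\theta$ is at least one. Their squares and the
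squares of the additional biases sum to $k+1$. By AM--GM, every layer has norm one and the additional biases
vanish. The last assertion follows from Theorem~\ref{thm:main}(c), since every sequence $\lambda\to0$ has a
subsequence as above.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gf}]
Let $F_i(\theta)=y^{(i)}f_\theta(x^{(i)})$. Let $K$ be the set of KKT points: those $\theta$ for which all
$F_i(\theta)\ge1$ and $\theta=\sum_i\lambda_ig_i$, with $g_i\in\partial F_i(\theta)$, $\lambda_i\ge0$, and
$\lambda_i=0$ unless $F_i(\theta)=1$. We use two published facts.
\begin{itemize}
\item If $L(\theta(t_0))<1$, then $\log(1/L(\theta(t)))/|\theta(t)|^{k+1}$ is nondecreasing for $t\ge t_0$, and
every limit point of $\theta(t)/|\theta(t)|$ is a positive multiple of a point of $K$
\cite[Theorems 4.1 and 4.4]{lyuli}.
\item If $F$ is locally Lipschitz and semialgebraic and $\theta(s)$ is absolutely continuous, then for almost
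every $s$ we have $(F\circ\theta)'(s)=\ip g{\theta'(s)}$ for all $g\in\partial F(\theta(s))$
\cite[Theorem 5.8]{davis}.
\end{itemize}
The set $K$ is semialgebraic. It thus has finitely many connected components, and any two points of a component
are joined by a continuous, piecewise $C^1$ path in $K$. Along such a path, $F_i\circ\theta$ is at a minimum
whenever $\lambda_i>0$. So $\ip\theta{\theta'}=\sum_i\lambda_i(F_i\circ\theta)'=0$ almost everywhere, and
$|\theta|$ takes finitely many values on $K$. Since $\min_iF_i=1$ on $K$, the scale-invariant margin
$\Gamma(\theta)=\min_iF_i(\theta)/|\theta|^{k+1}$ also takes finitely many values there.

By Theorem~\ref{thm:main}(a) and AM--GM, the maximum of $\Gamma$ is $\Gamma^*=M_k(k+1)^{-(k+1)/2}$. It is attained
exactly at the positive multiples of max-margin networks. Choose $c\in(0,\Gamma^*)$ above every value of $\Gamma$
on $K$ other than $\Gamma^*$, and set
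\[
U=\{\theta:\ \log(1/L(\theta))>c\,|\theta|^{k+1}\}.
\]
This set is open, and $L<1$ on it. It contains all large multiples of max-margin networks, because
$\min_iF_i-\log(1/L)$ lies between $0$ and the logarithm of the sample size. If a trajectory enters $U$, the first
fact shows that each limit direction has $\Gamma>c$ and is a positive multiple of a point of $K$. It therefore has
$\Gamma=\Gamma^*$.
\end{proof}

\end{document}
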